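# Next-Token Prediction without Mixing: The Token Complexity of Learning a Transformer from Its Own Text

Claude

*Autonomous unpublished manuscript*

**Abstract.** Token-level generalization bounds for next-token prediction pay a factor of the mixing time of the source. We show that this factor can be exponential in the context length $\rho$ for a source with a single attention head. We then remove it for Transformer sources with bounded weights and analytic activations. One trajectory of polynomial length determines such a source on all $d^\rho$ contexts, even if it never leaves one metastable phase.

For one attention layer with $H$ heads, trained on $n$ tokens from $N$ trajectories of subexponential length, the minimax excess cross-entropy on the worst context is $\tilde\Theta(\min\{1,\rho^{2H}/n\})$. On a fresh trajectory it is $\tilde\Theta((1+\rho^{2H}/N)/n)$ once $n\ge\rho^{2H+1}$. For decoders of any fixed depth and width, $\rho^{O(\log(1/\varepsilon))}$ tokens and running time suffice for error $\varepsilon$ on every context, and three blocks already require $\rho^{\Omega(\log(1/\varepsilon))}$ tokens. With ReLU activations, exponentially many tokens are necessary.

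**Index Terms:** Next-token prediction, Markov processes, metastability, self-attention, minimax risk, analytic continuation.

## I. Introduction

A next-token predictor is trained on dependent tokens, frozen, and then used on new text. Kavian, Zaidi and Sefidgaran [1] ask how context length and temporal dependence together govern its generalization. For $N$ trajectories of length $T$ they obtain bounds of order $\sqrt{\tilde\tau_{\min}I(\mathbf S;W)/(NT)}$, where $\tilde\tau_{\min}$ measures the mixing time of the sequence of contexts. This approach is extended to federated learning in [2]. Yüksel and Flammarion [3] also incur a mixing term out of sample, and raise the question of avoiding it.

Sources that use a long context can mix very slowly. An attention head that favors the tokens it has recently seen keeps the text in one phase for $e^{\Omega(\rho)}$ steps. A trajectory of polynomial length then contains nothing resembling the other phases. *Can a predictor trained on it be accurate there?*

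Existing mixing-free results do not answer this question. Trajectory-level bounds [4], [5] need many independent trajectories. The guarantees of [6] concern the continuation of the observed trajectory and grow as $d^\rho$. Learning without mixing is well understood for linear systems [7], including those with long context [8], while the nonlinear theory of [9] has a burn-in that depends on mixing. Graphical models can be learned without mixing [10], even from metastable samples [11], but these results use interactions of bounded order. A softmax head has interactions of every order.

We study sources that are themselves attention models, and make four contributions.

*First*, we prove an extrapolation inequality. A function of low degree, or one that is analytic in a suitable sense, is small on every context if it is small on generated text. No mixing or stationarity is assumed.

*Second*, we determine the minimax risks for one attention layer up to logarithmic factors. The mixing time is replaced by $\rho^{2H}$, so the number of heads sets the exponent of the context length. Ordinary cross-entropy minimization attains these rates.

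*Third*, we show that deep decoders have token complexity $\rho^{\Theta(\log(1/\varepsilon))}$, and we give a learner whose running time is of the same form.

*Fourth*, we show that the activation matters. With one ReLU unit, exponentially many tokens are needed.

Unlike [1], we assume that the source belongs to the model class, and we bound the excess test loss rather than the train–test gap. Our constants do not depend on $\rho$, $N$ or $T$, but they grow rapidly with the weight bound and the size of the architecture.

The extrapolation argument adapts random self-reduction [12], in the form that interpolates from a short interval of nearly indistinguishable distributions [13]. Related norm comparisons for polynomials appear in [10] and [14]. What is needed here is a comparison with the sharp power of $\rho$ for a dependent process, together with analyticity of Transformers uniformly in $\rho$. The likelihood inequalities we use are standard [4], [15]. Kernel methods for smooth networks appear in [16], and majority rules are a classical source of long memory [17].

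Section II sets up the problem. Section III gives the general inequalities, and Section IV applies them to attention models. Complete proofs are in the Appendices.

## II. Problem setup

### A. Data generation process

Let $\mathcal D=[d]$, with $d,\rho\ge2$. A context is $x=(x_1,\dots,x_\rho)\in\mathcal D^\rho$, where $x_\rho$ is the most recent token. A model $w\in\mathcal W$ has logits $g_w:\mathcal D^\rho\to\mathbb R^d$ and predicts $p_w(\cdot|x)=\operatorname{softmax}(g_w(x))$. The source is $\mu=p_{w^*}$ for an unknown $w^*\in\mathcal W$.

A trajectory starts from a prompt $X^1\in\mathcal D^\rho$ with an arbitrary unknown law. At time $t$ it emits $Z_t\sim\mu(\cdot|X^t)$. The context $X^{t+1}$ is formed by dropping the oldest token and appending $Z_t$. We write $\nu_x$ for the law of $(Z_1,\dots,Z_\rho)$ given $X^1=x$.

**Assumption 1 (Bounded outputs).** $\|g_w(x)\|_\infty\le B$ for all $w$ and $x$. Hence $p_w\ge\alpha:=e^{-2B}/d$.

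**Assumption 2 (Bounded total influence).** Changing $x_j$ alone changes each $\log\mu(y|x)$ by at most $\beta_j$, where $\sum_j\beta_j\le\beta$.

The constant $\beta$ need not be small. Both assumptions hold, uniformly in $\rho$, for all architectures in Section IV.

Throughout, $K,c,c_0$ denote positive constants depending only on $d,B,\beta$ and the fixed architectural parameters. The values of $K$ and $c$ may change from line to line.

### B. Supervised learning

The dataset $\mathbf S$ consists of $N\ge1$ independent trajectories of length $T\ge2\rho$, with their prompts. Put $n=NT$. The training loss $\hat{\mathcal L}(w)$ is the average of $-\log p_w(Z_t|X^t)$ over the $n$ tokens, and $\mathcal L(w)$ is its expectation. An empirical risk minimizer (ERM) means any $W\in\mathcal W$ with $\hat{\mathcal L}(W)\le\hat{\mathcal L}(w^*)$.

### C. Excess risk

Let $\Delta_w(x)=\mathrm{KL}(\mu(\cdot|x)\,\|\,p_w(\cdot|x))$, and define
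$$\mathcal E(w)=\mathcal L(w)-\mathcal L(w^*)=\frac1T\sum_{t\le T}\mathbb E\,\Delta_w(X^t),\qquad \mathcal E_\infty(w)=\max_x\Delta_w(x).$$
The first quantity is the excess loss on a fresh trajectory. The second bounds the excess loss under every prompt law and at every horizon.

Let $\mathsf R$ and $\mathsf R_\infty$ be the minimax values of their expectations. The supremum is over $w^*$ and the prompt law. The infimum is over all learners, which may output any map from contexts to distributions.

## III. Bounds without mixing

### A. From generated text to all contexts

A function $f:\mathcal D^\rho\to\mathbb R$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ coordinates. For $r>1$, define
$$\|f\|_r=\inf\Big\{\sum_{k\ge0}r^k\|f_k\|_\infty:\ f=\sum_kf_k,\ \deg f_k\le k\Big\}.$$

**Theorem 1.** Under Assumptions 1–2, the following hold for every prompt $x$.

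(i) If $\deg f\le k$, then $\|f\|_\infty^2\le K(64\rho)^k\,\mathbb E_{\nu_x}f^2$.

(ii) If, in addition, changing one token changes $f$ by at most $\lambda/\rho$, then
$$\mathbb E_{\nu_x}\min\{1,\rho f^2\}\ge c_{k,\lambda}\min\{1,\rho^{1-k}\|f\|_\infty^2\}.$$

(iii) If $\|f\|_r\le M$ and $\mathbb E_{\nu_x}f^2\le M^2e^{-2u}$ with $u>0$, then
$$\|f\|_\infty\le M\exp\Big(-\frac{c_r\,u}{\log(2+\rho/u)}\Big).$$

The proof is in Appendix A.

*Proof sketch.* Fix a target context $z$. Generate a window, and overwrite each of its tokens by the corresponding token of $z$ with probability $s$. The mean of $f$ on the edited window is a polynomial in $s$ that equals $f(z)$ at $s=1$. For $s\lesssim\rho^{-1/2}$, the edited window is within constant $\chi^2$-divergence of generated text. The polynomial is therefore small near $0$, and we extrapolate to $s=1$.

### B. From the training loss to generated text

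Let $P_w$ be the law of one trajectory generated by $w$ under the true prompt law. Define
$$b(w)=-\log\sum\sqrt{P_{w^*}P_w},\qquad \chi(w)=\min_x\mathbb E_{\nu_x}\min\{1,\rho\Delta_w\}.$$

**Lemma 1.** Under Assumption 1, every $w\in\mathcal W$ satisfies
$$\chi(w)\le\frac{K\rho}{T}\,b(w),\qquad \mathcal E(w)\le K\,b(w)\Big(\frac1T+\mathcal E_\infty(w)\Big).\tag{1}$$
Every algorithm with output $W\in\mathcal W$ satisfies
$$N\,\mathbb E\,b(W)\le I(\mathbf S;W)+\frac n2\,\mathbb E[\hat{\mathcal L}(W)-\hat{\mathcal L}(w^*)].\tag{2}$$
Finally, let $\mathcal N\subset\mathcal W$ be a $1/n$-net for the uniform distance between logits, and let $\hat W\in\mathcal N$ be nearest to an ERM $W$. With probability at least $1-1/n$,
$$N\,b(\hat W)\le\log|\mathcal N|+\log n+1.\tag{3}$$

The proof is in Appendix B.

## IV. Token complexity of attention models

### A. One self-attention layer

Consider the class
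$$g_w(x)=\sum_{a=1}^H\frac{\sum_{j\le\rho}e^{A_a(x_j,x_\rho)}\,V_a(\cdot,x_j)}{\sum_{j\le\rho}e^{A_a(x_j,x_\rho)}},\qquad A_a,V_a\in[-C,C]^{d\times d}.\tag{4}$$
For $H=1$ it contains the self-attention predictors of [1]. The last token has influence at most $K$ and every other token at most $K/\rho$, so Assumptions 1–2 hold. All lower bounds below assume $C\ge C_0(d)$ for a suitable constant $C_0(d)$.

**Theorem 2.** For the class (4), the following hold.

(a) Every algorithm with output in the class satisfies
$$\mathbb E\,\mathcal E_\infty(W)\le K\rho^{2H}\Big(\frac{2I(\mathbf S;W)}{n}+\mathbb E[\hat{\mathcal L}(W)-\hat{\mathcal L}(w^*)]\Big).$$

(b) Every ERM satisfies
$$\mathbb E\,\mathcal E_\infty(W)\le K\min\Big\{1,\frac{\rho^{2H}\log n}{n}\Big\},\qquad \mathbb E\,\mathcal E(W)\le\frac{K\log^2n}{n}\Big(1+\frac{\rho^{2H}}N\Big).$$

(c) If $T\le e^{c_0\rho}$, then
$$\mathsf R_\infty\ge c\min\Big\{1,\frac{\rho^{2H}}n\Big\},\qquad \mathsf R\ge\frac cn+\frac cN\min\Big\{\frac1\rho,\frac{\rho^{2H}}n\Big\}.$$

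Thus, for $n\ge\rho^{2H+1}$ and $T\le e^{c_0\rho}$, temporal dependence inflates the rate $1/n$ by the factor $1+\rho^{2H}/N$, up to logarithms. The proofs are in Appendices D and G.

*Proof sketch.* After clearing denominators, the difference of two models has degree $2H$, so Theorem 1 applies. Conversely, two models can differ by a function that vanishes to order $2H$ at the token frequency of one phase. Within that phase the frequency fluctuates by only $\rho^{-1/2}$.

### B. Deep decoders

Fix a depth $L$, a width $d_0$, a number of heads $H$ and an activation $\sigma$. Start from $h_i=e(x_i)+p_i\in\mathbb R^{d_0}$, with learned token and position embeddings. Each of the $L$ blocks applies, with its own parameters,
$$h_i\leftarrow h_i+\sum_{a=1}^H\frac{\sum_{j\le i}\exp(\bar h_i^\top A_a\bar h_j)\,V_a\bar h_j}{\sum_{j\le i}\exp(\bar h_i^\top A_a\bar h_j)},\qquad h_i\leftarrow h_i+U_3\big(\sigma(U_1\bar h_i)\odot U_2\bar h_i\big).\tag{5}$$
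The matrices in (5) are $d_0\times d_0$, and the logits are $U_0\bar h_\rho$. Here $\bar h=h/\sqrt{1+\gamma\|h\|_2^2}$ with a parameter $\gamma\in[0,C]$. This is stabilized RMS normalization for $\gamma>0$ and the identity for $\gamma=0$. All other parameters lie in $[-C,C]$.

The choice $\sigma(v)=v/(1+e^{-v})$ (SiLU) gives the type of decoder trained in the experiments of [1]. Put
$$\kappa=\frac{\log n}{\log(2+\rho/\log n)}.$$

**Theorem 3.** If $\sigma$ is real-analytic, every ERM over the class (5) satisfies
$$\mathbb E\,\mathcal E_\infty(W)\le Ke^{-c\kappa}.$$
Conversely, if $\sigma$ is SiLU, $L\ge3$, $d_0\ge8$ and $n\le e^{c_0\rho}$, then
$$\mathsf R_\infty\ge ce^{-K\kappa},\qquad \mathsf R\ge\frac{c}{N\rho}\,e^{-K\kappa}.$$

For $n\le e^{\sqrt\rho}$, the worst-context risk therefore follows the power law $n^{-\Theta(1/\log\rho)}$. Equivalently, for large $\rho$ and $e^{-\rho^{1/3}}\le\varepsilon\le c$, error $\varepsilon$ costs $\rho^{\Theta(\log(1/\varepsilon))}$ tokens. The proofs are in Appendices C, D and G.

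Minimizing the training loss is a nonconvex problem with order $\rho$ parameters. The next result avoids it.

**Theorem 4.** Let $\sigma$ be real-analytic and $0<\varepsilon\le1/2$. There is a randomized learner that reads one trajectory of $\rho^{K\log(1/\varepsilon)}$ tokens, from any source in the class (5) and any prompt, and outputs a predictor with $\mathbb E\,\mathcal E_\infty\le\varepsilon$. Training, and each evaluation of the predictor, take time $\rho^{K\log(1/\varepsilon)}$.

The proof is in Appendix E.

*Proof sketch.* A kernel method learns the source accurately on generated text. To answer a query $z$, we evaluate the learned function on a stored window that has been edited slightly toward $z$. A linear program then extrapolates in the editing rate.

### C. Effect of memory and of the activation

Let $\tilde\tau(\delta)$ be the least $t$ such that the $t$-step laws of the context chain, from any two states, are within $\delta$ in total variation. As in [1], put $\tilde\tau_{\min}=\inf_{0<\delta<1}\tilde\tau(\delta)\big(\frac{2-\delta}{1-\delta}\big)^2$.

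**Theorem 5.** (a) There is a source with one head and uniform attention, with weights independent of $\rho$, for which $\tilde\tau_{\min}\ge ce^{c\rho}$.

(b) For the class (5) with $\sigma(v)=\max\{v,0\}$, $L\ge1$ and $d_0\ge8$, every $n\le e^{c_0\rho}$ gives
$$\mathsf R_\infty\ge c,\qquad \mathsf R\ge\frac{c}{N\rho}.$$

The proof is in Appendix G. By (a), a bound proportional to $\sqrt{\tilde\tau_{\min}/n}$ needs exponentially many tokens on the classes of Theorems 2–4. By (b), Assumptions 1–2 alone cannot remove this cost: with ReLU, the test risk has a floor that does not decrease with $T$ over an exponentially long range.

## Appendices

### A. Proof of Theorem 1

Fix the prompt $x$ and a target $z\in\mathcal D^\rho$. Let $X\sim\nu_x$, and let $\xi_1,\dots,\xi_\rho$ be independent Bernoulli($s$) marks, independent of $X$. Define $Y^s_i=z_i$ if $\xi_i=1$, and $Y^s_i=X_i$ otherwise.

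**Lemma 2.** There is a constant $K_1$ such that, for $s\le1/2$, $i\le t\le\rho$ and every function $f$,
$$\mathbb P(\xi_i=1\mid Y^s_{1:t})\le K_1s,\qquad \mathbb E|f(Y^s)|\le e^{K_1\rho s^2}\big(\mathbb E_{\nu_x}f^2\big)^{1/2}.$$

*Proof.* Condition on $(X_j,\xi_j)$ for all $j\le t$ with $j\ne i$. The conditional probability that $X_i=a$ is proportional to the probability of $a$ given its past, times the likelihood of $X_{i+1},\dots,X_t$. Token $i$ occupies each context position at most once. By Assumption 2, this likelihood varies with $a$ by a factor of at most $e^\beta$. Every value of $X_i$ therefore has conditional probability at least $\alpha e^{-\beta}$.

By Bayes' rule, after also observing $Y_i^s$, the probability that $\xi_i=1$ is at most
$$\frac{s}{(1-s)\alpha e^{-\beta}}\le Ks.$$
Averaging over the extra conditioning proves the first claim.

Write $\mu(y|x,v)$ for the prediction after appending the string $v$ to the prompt. Then
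$$\mathbb P(Y^s_t=y\mid Y^s_{<t})=s\mathbf 1\{y=z_t\}+(1-s)\,\mathbb E[\mu(y|x,X_{<t})\mid Y^s_{<t}].$$
The strings $X_{<t}$ and $Y^s_{<t}$ differ only at marked positions, and $|a-a'|\le|\log a-\log a'|$ on $(0,1]$. By Assumption 2 and the first claim, the displayed probability is within $s+K\beta s$ of $\mu(y|x,Y^s_{<t})$. Since $\mu\ge\alpha$, every history satisfies
$$\sum_y\frac{\mathbb P(Y^s_t=y\mid Y^s_{<t})^2}{\mu(y|x,Y^s_{<t})}\le1+Ks^2.$$
Summing out the tokens from last to first gives $\sum_v\mathbb P(Y^s=v)^2/\nu_x(v)\le e^{K\rho s^2}$. The second claim follows by Cauchy–Schwarz. ∎

Let $\Omega_r\subset\mathbb C$ be the region inside the ellipse $\{(\zeta+\zeta^{-1}+2)/4:|\zeta|=r\}$, whose foci are $0$ and $1$. We use two classical facts of Bernstein [18].

**(B1)** A polynomial of degree at most $k$ that is bounded by $1$ on $[0,1]$ is bounded by $r^k$ on $\Omega_r$. By rescaling, one that is bounded by $1$ on $[0,s_0]$, with $s_0\le1$, has modulus at most $(4/s_0)^k$ at $1$.

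**(B2)** If $\phi$ is holomorphic and bounded by $M$ on $\Omega_r$, its $k$th Chebyshev coefficient on $[0,1]$ has modulus at most $2Mr^{-k}$.

**Lemma 3.** Let $\phi$ be holomorphic with $|\phi|\le M$ on $\Omega_r$. Suppose $|\phi|\le\delta M$ on $[0,s_0]$, where $\delta\le1$ and $0<s_0\le1/2$. Then $|\phi(1)|\le M\delta^{c_r/\log(1/s_0)}$.

*Proof.* Choose $a\in(0,1)$ with $\{|s|\le a\}\subset\Omega_r$. At the cost of changing $c_r$, assume $R:=a/s_0\ge12$.

The map $\zeta\mapsto s_0(\zeta+\zeta^{-1}+2)/4$ sends the unit circle onto $[0,s_0]$, and sends $\{1\le|\zeta|\le R\}$ into $\{|s|\le a\}$. Hadamard's three-circles theorem gives $|\phi|\le M\delta^{\log2/\log R}$ on the image of $\{1\le|\zeta|\le R/2\}$. This image contains the disc $\{|s|\le a/16\}$, because each $s$ has a preimage with $1\le|\zeta|\le4|s|/s_0+3$.

The two-constants theorem [19], applied in $\Omega_r$ minus this disc, gives $|\phi(1)|\le M\delta^{\omega\log2/\log R}$. Here $\omega>0$ is the harmonic measure of the disc's boundary seen from $1$, which depends only on $r$. ∎

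*Proof of Theorem 1.* If $\deg f\le k$, then $\mathbb E[f(Y^s)\mid X]$ is a polynomial in $s$ of degree at most $k$. It is bounded by $\|f\|_\infty$ on $[0,1]$ and equals $f(z)$ at $s=1$. Applying (B1) term by term, for any $f$ we obtain
$$\big|\mathbb E[f(Y^s)\mid X]\big|\le\|f\|_r\qquad(s\in\Omega_r),\tag{6}$$
where the polynomial is evaluated at complex $s$. Now choose $z$ to maximize $|f|$.

(i) Let $s_0=1/(2\sqrt\rho)$. Lemma 2 bounds $|\mathbb Ef(Y^s)|$ on $[0,s_0]$ by $K(\mathbb E_{\nu_x}f^2)^{1/2}$. Apply (B1).

(ii) Let $\eta=\mathbb E_{\nu_x}\min\{1,\rho f^2\}$. We may assume $\eta\le1/2$, so that $A=\{|f(X)|\le\rho^{-1/2}\}$ has probability at least $1/2$. On $A$ we have $|f(Y^s)|\le\rho^{-1/2}+\lambda\rho^{-1}\sum_i\xi_i$. Hence
$$\mathbf 1_A|f(Y^s)|\le\min\{\rho^{-1/2},|f(Y^s)|\}\Big(1+\lambda\rho^{-1/2}\sum_i\xi_i\Big).$$
For $s\le1/(2\sqrt\rho)$, the first claim of Lemma 2 bounds the conditional mean of the last factor, given $Y^s$, by $1+\lambda K_1$. The second claim then gives
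$$|\mathbb E[\mathbf 1_Af(Y^s)]|\le K(1+\lambda)\sqrt{\eta/\rho}.$$
The expectation is a polynomial in $s$ of degree at most $k$, with value $\mathbb P(A)f(z)$ at $1$. By (B1), $\|f\|_\infty\le K(1+\lambda)(8\sqrt\rho)^k\sqrt{\eta/\rho}$, which is the claim.

(iii) Let $s_0=\min\{1/2,\sqrt{u/(2K_1\rho)}\}$. The function $\phi(s)=\mathbb Ef(Y^s)$ is bounded by $Me^{-u/2}$ on $[0,s_0]$ by Lemma 2, and by $M$ on $\Omega_r$ by (6). Apply Lemma 3, noting that $\log(1/s_0)\le K\log(2+\rho/u)$. ∎

### B. Proof of Lemma 1

Define
$$\eta_w(x)=1-\sum_y\sqrt{\mu(y|x)p_w(y|x)},\qquad D_y=(g_{w,y}-g_{w,1})-(g_{w^*,y}-g_{w^*,1}).$$
All probabilities are at least $\alpha$. Each of the following quantities is therefore comparable to $\|\mu(\cdot|x)-p_w(\cdot|x)\|_2^2$, so
$$\Delta_w(x)\asymp\eta_w(x)\asymp\max_yD_y(x)^2\le K.\tag{7}$$

Let $P$ and $Q$ be the laws of a prompt followed by $t$ tokens under $w^*$ and $w$, with a common prompt law. Put
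$$\mathsf a=\sum\sqrt{PQ},\qquad V=\min\Big\{1,\sum_{i\le t}\eta_w(X^i)\Big\}.$$
Then $\tilde P=\sqrt{PQ}/\prod_i(1-\eta_w(X^i))$ is a probability law with $\tilde P\ge\sqrt{PQ}$, and
$$1-\mathsf a=\mathbb E_{\tilde P}\Big[1-\prod_i(1-\eta_w(X^i))\Big]\ge\tfrac12\mathbb E_{\tilde P}V.$$
Since $P\le2\sqrt{PQ}+(\sqrt P-\sqrt Q)^2$, it follows that
$$\mathbb E_PV\le2\,\mathbb E_{\tilde P}V+2(1-\mathsf a)\le6(1-\mathsf a).\tag{8}$$

First take $t=2\rho$ and any fixed prompt. By concavity,
$$V\ge\frac1\rho\sum_{i=\rho+1}^{2\rho}\min\{1,\rho\eta_w(X^i)\}.$$
Given $X^{i-\rho}$, the context $X^i$ has law $\nu_{X^{i-\rho}}$. So (7) and (8) give $\mathsf a\le1-c\chi(w)$. Summing out a full trajectory in blocks of length $2\rho$, from last to first, yields $b(w)\ge c\lfloor T/(2\rho)\rfloor\chi(w)$. This is the first inequality in (1).

Next take $t=T$ and the true prompt law. By (7),
$$\sum_{i\le T}\Delta_w(X^i)\le KV\big(1+T\mathcal E_\infty(w)\big).$$
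Taking expectations and using (8) with $1-\mathsf a\le b(w)$ gives the second inequality.

Finally, for every fixed $w$,
$$\mathbb E\exp\Big(Nb(w)-\frac n2[\hat{\mathcal L}(w)-\hat{\mathcal L}(w^*)]\Big)=1.$$
The Donsker–Varadhan inequality, applied to $P_{\mathbf S,W}$ and $P_{\mathbf S}\otimes P_W$, gives (2). Markov's inequality gives
$$\mathbb P\big(\hat{\mathcal L}(w)\le\hat{\mathcal L}(w^*)+2/n\big)\le e^{1-Nb(w)}.$$
Since $|\log p_W-\log p_{\hat W}|\le2/n$, the model $\hat W$ satisfies the event on the left. A union bound over $\mathcal N$ gives (3). ∎

### C. Regularity of decoders, uniformly in the context length

Label the root of a rooted tree by $\rho$. Recursively give each other vertex $v$ a label $\ell_v$, chosen independently and uniformly between $1$ and the label of its parent. Let $\mathbb T_k$ be the set of rooted plane trees with at most $k$ edges, so $|\mathbb T_k|\le4^{k+1}$. Define the kernel
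$$\mathcal K_k(x,x')=\frac1{|\mathbb T_k|}\sum_{\mathsf T\in\mathbb T_k}\mathbb P\big(x_{\ell_v}=x'_{\ell_v}\text{ for all }v\in\mathsf T\big).$$
Its features are $\sqrt{\mathbb P(\ell)/|\mathbb T_k|}\,\mathbf 1\{(x_{\ell_v})_v=a\}$, indexed by the tree, the labeling $\ell$ and a string $a$. We have $\mathcal K_k(x,x)=1$. Recursion from the leaves computes the kernel in time $K^k\operatorname{poly}(\rho)$.

**Lemma 4.** Let $\sigma$ be real-analytic. The class (5) satisfies Assumptions 1–2, and its logits are $K$-Lipschitz in the parameters for the maximum norm. Moreover, there are $r>1$ and $M$, independent of $\rho$ and $w$, such that each logit and each probability $f=p_w(y|\cdot)$ satisfies:

(a) $\|f\|_r\le M$;

(b) for every $k\ge1$, $f$ is uniformly within $Mr^{-k}$ of a function of norm at most $M^k$ in the Hilbert space of $\mathcal K_k$.

*Proof.* A *field* is a family $f=(f_{ij})_{1\le j\le i\le\rho}$ of real functions of the context. Each coordinate of the hidden states is a field depending only on $i$. The logits, probabilities and log-probabilities are the $(\rho,\rho)$ entries of fields obtained from the embeddings by a bounded number of the following operations:

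- affine combinations with bounded coefficients, and products;
- averaging, $f_{ij}\mapsto i^{-1}\sum_{j'\le i}f_{ij'}$, and reindexing, $f_{ij}\mapsto f_{jj}$;
- composition with a fixed function $\Phi$ that is real-analytic near a fixed compact interval containing the values of the field.

The functions $\Phi$ needed are $\exp$, $\sigma$, $\log$, $1/v$ and $v^{-1/2}$. The last three are applied only to quantities bounded away from zero, because each attention weight can be normalized by an average of exponentials of bounded scores.

Each operation preserves uniform bounds on three quantities: the supremum of the field, its Lipschitz constant in the parameters, and its total influence
$$\max_{i,j}\sum_{l\le\rho}\max\{|f_{ij}(x)-f_{ij}(x')|:x,x'\text{ differ only at }l\}.$$
All three are bounded for the embeddings. This proves Assumptions 1–2 and the Lipschitz claim. This step uses only that $\sigma$ is locally Lipschitz, so it also covers ReLU.

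For (a) and (b), take two rooted trees with at most $k$ edges in total. Label the roots $i$ and $j$, and label the other vertices randomly as above. A *$k$-pattern* is a field of the form
$$f_{ij}(x)=\mathbb E\,\theta\big((\ell_v,x_{\ell_v})_v\big),$$
where $\theta$ is any real function. Let $\mathcal P_k$ be the span of the $k$-patterns. For $f\in\mathcal P_k$, let $\mathrm{wt}_k(f)$ be the infimum of $\sum\|\theta\|_\infty$ over its representations as a sum of patterns. For $r,R>1$, put
$$\|f\|_{r,R}=\inf\Big\{\sum_{k\ge0}\max\big(r^k\|f^{(k)}\|_\infty,\ R^{-k}\mathrm{wt}_k(f^{(k)})\big):\ f=\sum_kf^{(k)},\ f^{(k)}\in\mathcal P_k\Big\}.$$
We show that each operation preserves the property "$\|f\|_{r,R}\le M$ for some $r,R,M$ independent of $\rho$ and $w$."

The embeddings are $0$-patterns of bounded weight. Gluing trees at their roots gives $\mathcal P_k\mathcal P_l\subset\mathcal P_{k+l}$ with submultiplicative weights, so the norm is submultiplicative. Averaging makes the second root a child of the first, which costs a factor of at most $r$. Reindexing merges the roots and costs nothing.

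It remains to treat composition. Let $f$ take values in the interval $J$. Choose $\delta>0$ such that $\Phi$ is holomorphic and bounded on the complex $4\delta$-neighborhood of $J$. Take an expansion of $f$ of cost at most $2M$, and write $f=u+v$ with $u=\sum_{k\le k_0}f^{(k)}$. For a large constant $k_0$,
$$\|v\|_{\sqrt r,2R}\le2M\max\{r^{-k_0/2},2^{-k_0}\}\le\delta.$$
Thus $u$ takes values in the real $\delta$-enlargement $J'$ of $J$, and
$$\Phi(f)=\sum_{a\ge0}\Phi_a(u)v^a,\qquad\Phi_a=\Phi^{(a)}/a!.$$
Cauchy's estimate gives $|\Phi_a|\le K(2\delta)^{-a}$ within distance $\delta$ of $J'$. By (B2), for some constant $\lambda>1$,
$$\Phi_a(u)=\sum_{l\ge0}c_{al}T_l(\tilde u),\qquad|c_{al}|\le K(2\delta)^{-a}\lambda^{-l}.$$
Here $T_l$ is the Chebyshev polynomial, and $\tilde u$ is $u$ rescaled from $J'$ to $[-1,1]$.

The field $T_l(\tilde u)$ lies in $\mathcal P_{lk_0}$ and is bounded by $1$. By the Chebyshev recurrence, its weight is at most $K^l$. Choose $r'\in(1,\sqrt r]$ close to $1$ and $R'\ge2R$ large. Then $\|T_l(\tilde u)\|_{r',R'}\le\lambda^{l/2}$, and therefore
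$$\|\Phi(f)\|_{r',R'}\le K\sum_{a,l}2^{-a}\lambda^{-l/2}\le K.$$
This completes the induction over operations.

At $i=j=\rho$ the two roots can be merged, so a $k$-pattern has degree at most $k+1$. This gives (a). From the feature representation, such a pattern has Hilbert norm at most $\|\theta\|_\infty(|\mathbb T_k|d^{k+1})^{1/2}$. Truncating the expansion at $k$ gives (b), after enlarging $M$. ∎

### D. Upper bounds in Theorems 2 and 3

Replacing an ERM by its nearest net point changes either risk by at most $2/n$. The event on which (3) fails contributes at most $K/n$. So it suffices to bound the risks of $\hat W$ under (3).

*Theorem 2.* Fix $w$. Choose $y$ and $z$ to maximize $|D_y(z)|$, and let $q=z_\rho$. Fix the last token to $q$, and divide every numerator and denominator in (4) by $\rho$. Each then becomes a bounded function of degree one that changes by at most $K/\rho$ when one token changes. The denominators lie in $[e^{-C},e^C]$.

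Let $f(x)$ be $D_y(x_1,\dots,x_{\rho-1},q)$ multiplied by the $2H$ denominators of $w$ and $w^*$. Then $f$ satisfies the hypotheses of Theorem 1(ii) with $k=2H$. By (7), $\|f\|_\infty^2\asymp\mathcal E_\infty(w)$, and $\Delta_w(x)\ge cf(x)^2$ whenever $x_\rho=q$.

Under any $\nu_x$, the last token equals $q$ with conditional probability at least $\alpha$, and $f$ does not depend on that token. Hence $\chi(w)\ge c\rho^{1-2H}\mathcal E_\infty(w)$. Combining this with (1),
$$\mathcal E_\infty(w)\le K\rho^{2H}\,b(w)/T.$$
Part (a) follows from (2). The class is uniformly Lipschitz in its $2Hd^2$ parameters, so we can take $\log|\mathcal N|\le K\log n$. Then (3) gives $b(\hat W)\le K(\log n)/N$. Part (b) follows from the last display and the second inequality in (1).

*Theorem 3.* There are $O(\rho)$ parameters, so we can take $\log|\mathcal N|\le K\rho\log n$. By (1), (3) and (7), some prompt $x$ satisfies
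$$\mathbb E_{\nu_x}D_y^2\le K\chi(\hat W)\le\frac{K\rho^2\log n}{n}\qquad\text{for all }y.$$
Lemma 4 gives $\|D_y\|_r\le4M$. If $n\ge\max\{\rho^3,K\}$, apply Theorem 1(iii) with $u=\frac18\log n$ to obtain $\mathcal E_\infty(\hat W)\le Ke^{-c\kappa}$. For smaller $n$, $\kappa$ is bounded and the claim follows from (7). ∎

### E. Proof of Theorem 4

Fix $y$ and put $f=\mu(y|\cdot)$. Let $\delta=\rho^{-K_2\log(1/\varepsilon)}$, where $K_2$ is a large constant.

*Step 1: regression on generated text.* By Lemma 4, for some $k\le K\log(1/\delta)$ there is a function $f^\circ$ with $\|f-f^\circ\|_\infty\le\delta$ whose norm in the Hilbert space of $\mathcal K_k$ is at most $A=\delta^{-K}$.

Read $m$ consecutive stretches of $\rho+1$ tokens. Stretch $i$ consists of a window $X^{(i)}$ and its next token $Z^{(i)}$. Run projected online gradient descent in the Hilbert ball of radius $A$, with losses $(\hat f(X^{(i)})-\mathbf 1\{Z^{(i)}=y\})^2$.

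For convex losses with gradients bounded by $G$ on a ball of radius $A$, this method has regret $O(AG\sqrt m)$ [20]. Here $G=2(A+1)$. Since $f(X^{(i)})$ is the conditional mean of the target, the iterates $\hat f_i$ satisfy
$$\frac1m\sum_i\mathbb E(\hat f_i-f)^2(X^{(i)})\le\delta^2+\frac{KA^2}{\sqrt m}\le2\delta^2$$
for a suitable $m=\delta^{-K}$. Clip the iterates to $[0,1]$, choose $i$ uniformly, and store $\hat f_i$ and $X^{(i)}$.

*Step 2: extrapolation.* Given a query $z$, edit $X^{(i)}$ toward $z$ as in Appendix A. Let
$$\phi(s)=\mathbb E[f(Y^s)\mid X^{(i)}].$$
Then $\phi(1)=f(z)$, and $|\phi|\le M$ on $\Omega_r$ by (6).

Take a uniform grid of $\lceil\delta^{-1/2}\rceil$ points in $[0,s_0]$, where $s_0=1/(2\sqrt\rho)$. At each grid point, let $\hat\phi(s)$ be the average of $\hat f_i(Y^s)$ over $\lceil\delta^{-2}\rceil$ draws of the marks. The marks are drawn once, during training.

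Given the text before stretch $i$, the function $\hat f_i$ is fixed and $X^{(i)}$ has a law $\nu_x$. Lemma 2 and Step 1 therefore give $\mathbb E|\hat\phi(s)-\phi(s)|\le K\delta$ at each grid point. So with probability at least $3/4$, all errors on the grid are at most $K\sqrt\delta$.

Use linear programming to minimize the largest discrepancy from $\hat\phi$ on the grid, among polynomials
$$\tilde\phi(s)=\sum_{l\le K\log(1/\delta)}a_lT_l(2s-1),\qquad|a_l|\le2Mr^{-l}.$$
By (B2), a truncation of $\phi$ with error at most $\delta$ is feasible. Both $\phi$ and $\tilde\phi$ are bounded by $K$ on $\Omega_{\sqrt r}$, and hence are $K$-Lipschitz on $[0,1]$. On the event above, it follows that $|\tilde\phi-\phi|\le K\sqrt\delta$ on all of $[0,s_0]$. Lemma 3 gives
$$|\tilde\phi(1)-f(z)|\le K\delta^{c/\log\rho}\le K\varepsilon^{cK_2}.\tag{9}$$

*Step 3: all contexts at once.* Repeat the procedure on $K(\rho+\log(1/\varepsilon))$ consecutive parts of the trajectory, and take the median of the answers. Steps 1–2 are valid from every prompt, so each repetition satisfies (9) with conditional probability at least $3/4$. By Azuma's inequality and a union bound, the median satisfies (9) for all $d^{\rho+1}$ pairs $(z,y)$, except with probability at most $\varepsilon/K$.

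Clip the $d$ answers to $[\alpha,1]$ and normalize them. Then $\mathcal E_\infty\le K$ always, and $\mathcal E_\infty\le K\varepsilon^{2cK_2}$ on the good event. For large constants this gives $\mathbb E\,\mathcal E_\infty\le\varepsilon$. The number of tokens and all running times are polynomial in $\rho$ and $1/\delta$. ∎

### F. Metastable sources

Give token $1$ the sign $\operatorname{sg}(1)=1$, and all other tokens the sign $-1$. Let $\bar x$ be the mean sign of a context. A scalar function $G(x)$ defines a source with logit $2G(x)+\log(d-1)$ for token $1$ and logit $0$ for the others. The next sign then has mean $\tanh G(x)$. The one-step KL divergence between two such sources is at most $(G-G')^2/2$.

Call $F\in C^1[-1,1]$ *bistable* if $\tanh F$ is $\frac12$-Lipschitz on each of the intervals $\pm[3/4,1]$ and maps them into $\pm[0.9,1]$, respectively. The function $F(m)=2m$ is bistable, and so is every sufficiently small $C^1$ perturbation of it. Let $m_\pm\in\pm[0.9,1]$ be the fixed points of $\tanh F$.

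By rounding, choose prompts $x^\pm$ whose sign sum over each interval $J\subset[\rho]$ is within $2$ of $|J|m_\pm$. Define
$$u_J^\pm(x)=\frac1{2\rho}\sum_{j\in J}(\operatorname{sg}(x_j)-m_\pm)\in[-1,1].$$

**Lemma 5.** Let $G(x)=F(\bar x)+D(x)$, with $F$ bistable and $\|D\|_\infty\le\rho^{-1/2}$. Starting from $x^\pm$, for all times $t$, intervals $J$ and integers $q\ge1$,
$$\mathbb E|u_J^\pm(X^t)|^{2q}\le(Kq/\rho)^q+Kte^{-c\rho},\qquad\mathbb P\big(|u_J^\pm(X^t)|>1/20\big)\le Kte^{-c\rho}.$$

*Proof.* We treat $x^+$; the other case is symmetric. First replace $F(\bar x)$ by $F(\max\{\bar x,3/4\})$. In this modified chain, the conditional mean of the sign emitted at time $i$ is within $|u^+_{[\rho]}(X^i)|+\rho^{-1/2}$ of $m_+$.

Split $u_J^+(X^t)$ into the contribution of the prompt, the conditional means, and a sum of at most $\rho$ bounded martingale differences. Azuma's and Minkowski's inequalities give
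$$\|u_J^+(X^t)\|_{L^{2q}}\le K\sqrt{q/\rho}+\tfrac12\max_{i<t}\|u^+_{[\rho]}(X^i)\|_{L^{2q}}.$$
By induction on $t$, the left side is at most $2K\sqrt{q/\rho}$. Markov's inequality, with $q$ a small multiple of $\rho$, bounds the probability of exceeding $1/20$ by $Ke^{-c\rho}$.

The original and modified chains can be coupled to agree until $\bar x<3/4$. That event forces $|u^+_{[\rho]}|>1/20$, so it occurs by time $t$ with probability at most $Kte^{-c\rho}$. ∎

**Lemma 6.** Let $F$ be a fixed bistable function and let $T\le e^{c_0\rho}$. Suppose the class contains $G_0(x)=F(\bar x)$ and $G_1=G_0+D$. Let $u=u_J^+$ for an interval with $|J|\ge\rho/3$, and assume:

1. $n\max_{t\le T}\mathbb E\,D(X^t)^2\le1$ under $G_0$ started from $x^+$;
2. $|D(x)|\ge\eta$ whenever $u(x)\le-1/4$.

Then $\mathsf R_\infty\ge c\eta^2$. If also $\|D\|_\infty\le\rho^{-1/2}$, then $\mathsf R\ge c\eta^2/N$.

*Proof.* For small $c_0$, the condition $2\rho\le T\le e^{c_0\rho}$ forces $\rho$ to be large. Let the prompt be $x^-$ with probability $1/(2N)$, and $x^+$ otherwise.

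With probability at least $1/2$, all training prompts equal $x^+$. Given this event, the two laws of $\mathbf S$ are at KL divergence at most $1/2$, by condition 1. By Pinsker's inequality, the unconditional laws have overlap $\sum\min(\cdot,\cdot)\ge1/4$. It therefore suffices to bound from below, for every fixed predictor, the sum of its risks under $G_0$ and $G_1$.

At a context with $|D(x)|\ge\eta$, Pinsker's inequality and Assumption 1 show that the two KL errors sum to at least $c\eta^2$. If $|u_J^-(x)|\le1/20$, then $u(x)\le1/20-1.8/6=-1/4$. Taking $x=x^-$ proves the bound on $\mathsf R_\infty$.

For $\mathsf R$, let $Q_0$ and $Q_1$ be the laws of $X^t$ under the two sources started from $x^-$. Put $t_0=\max\{1,t-\rho\}$. Draw the two contexts at time $t_0$ independently, and append the same tokens to both. At each step, their mean signs differ by $2(u^-_I-u'^-_I)$, where $u_I^-$ and $u'^-_I$ are evaluated on the two contexts at time $t_0$ and $I$ is a suffix interval. By Lemma 5, this difference has second moment at most $K/\rho$.

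Convexity of KL and the chain rule over the at most $\rho$ steps from $t_0$ to $t$ now give
$$\mathrm{KL}(Q_0\|Q_1)\le K\rho\big(\rho^{-1}+\|D\|_\infty^2\big)\le K.$$
The Bretagnolle–Huber inequality yields $\sum_x\min\{Q_0(x),Q_1(x)\}\ge\frac12e^{-K}$. By Lemma 5, all but $KTe^{-c\rho}$ of this mass lies on $\{u\le-1/4\}$. Averaging over $t$, and multiplying by the probability $1/(2N)$ of the test prompt $x^-$, proves the claim. ∎

### G. Lower bounds

**Proof of Theorem 2(c).** A head with scores $\operatorname{artanh}(a)\operatorname{sg}(x_j)$ and values $\operatorname{sg}(x_j)$ outputs
$$\frac{m+a}{1+am}=a+(1-a^2)\frac{m}{1+am},\qquad m=\bar x.$$
So the class contains
$$F_\vartheta(m)=v_0+\sum_{i=1}^H\frac{v_i\,m}{1+a_im}$$
for all $\vartheta=(v_0,\dots,v_H,a_1,\dots,a_H)$ near the following base point. Take $v_0=0$, $v_i=2/H$, and distinct $a_i$ small enough that $F=F_\vartheta$ is bistable.

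The partial derivatives of $F_\vartheta$ in the parameters are
$$1,\qquad\frac m{1+a_im},\qquad-\frac{v_im^2}{(1+a_im)^2}.$$
They are linearly independent, as the substitution $m\mapsto1/m$ shows. Each is a polynomial of degree at most $2H$ divided by $\prod_i(1+a_im)^2$. Hence no nonzero combination of them vanishes to order $2H+1$ at $m_+$.

By the inverse function theorem, $\vartheta\mapsto(F_\vartheta^{(l)}(m_+))_{l=0}^{2H}$ is a local diffeomorphism. For every small $\epsilon>0$ there is thus a nearby $\vartheta'$ that changes the derivative of order $2H$ by $\epsilon$ and leaves the lower ones unchanged.

The difference $D=F_{\vartheta'}-F_\vartheta$ has denominator $\prod_i(1+a_im)(1+a_i'm)$ and a numerator of degree at most $2H$. That numerator must be a multiple of $(m-m_+)^{2H}$. With $u=u^+_{[\rho]}$, we obtain
$$c\epsilon u^{2H}\le|D|\le K\epsilon u^{2H}.$$
Lemma 5 gives $\mathbb ED(X^t)^2\le K\epsilon^2\rho^{-2H}$ under $G_0$. Apply Lemma 6 with $\epsilon^2=c\min\{1,\rho^{2H}/n\}$ for $\mathsf R_\infty$, and with $\epsilon^2=c\min\{1/\rho,\rho^{2H}/n\}$ for $\mathsf R$.

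Finally, consider the i.i.d. sources $G=0$ and $G=n^{-1/2}$. Their training laws are at KL divergence at most $1/2$, and the two risks of any predictor sum to at least $c/n$. This gives the term $c/n$. ∎

**Proof of the lower bound in Theorem 3.** Let $F(m)=2m$, $\rho'=\lfloor\rho/2\rfloor$ and $u=u^+_{[\rho']}$. Put $y_i=(i/\rho)^2$ and
$$\psi(v)=\sigma(v)+\sigma(-v)=v\tanh(v/2).$$
Let $c_i\in[-1,1]$ be coefficients with $c_i=0$ for $i\le\rho'$. Set $\gamma=0$. Let four embedding coordinates hold $1$, $\operatorname{sg}(x_i)$, $\mathbf 1\{i\le\rho'\}$ and $c_i$. Four further coordinates are filled as follows.

- The first feed-forward layer writes $\frac12(\operatorname{sg}(x_i)-m_+)\mathbf 1\{i\le\rho'\}$, using $\sigma(0)=0$.
- Uniform attention in the second block averages this. At each position $i>\rho'$ it writes $u/\sqrt{y_i}$.
- The second feed-forward layer writes $c_i\psi(u/\sqrt{y_i})$.
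- Uniform attention in the third block writes $2\bar x+D$ at position $\rho$, where
$$D=\frac1\rho\sum_ic_i\,\psi(u/\sqrt{y_i}).$$

All other sublayers are zero. Thus the class contains both $G_0=2\bar x$ and $G_0+D$.

Fix $1\le k\le\rho/6$ and put $q=\lfloor\rho'/k\rfloor\ge\rho/(6k)$. Form the $q$ disjoint groups $I_j=\{\rho'+j+aq:0\le a<k\}$, for $1\le j\le q$. For $i\in I_j$, define
$$\lambda_i=\frac{y_i^{k-1}}{\prod_{i'\in I_j\setminus\{i\}}(y_i-y_{i'})}.$$
Within a group, $|y_i-y_{i'}|\ge|i-i'|/\rho$. Hence $|\lambda_i|\le(12k)^{k-1}/(k-1)!\le33^k$. Set $c_i=\epsilon\,33^{-k}\lambda_i$ on the groups and $c_i=0$ elsewhere, where $0<\epsilon\le1$.

Put $\omega_l=u^2/(\pi l)^2$. We use the partial-fraction expansions
$$\psi(u/\sqrt y)=4\sum_{l\text{ odd}}\frac{\omega_l}{\omega_l+y},\qquad\sum_{i\in I_j}\lambda_i\frac{\omega}{\omega+y_i}=\prod_{i\in I_j}\frac{\omega}{\omega+y_i}.$$
Together they give
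$$D=\frac{4\epsilon}{33^k\rho}\sum_{j=1}^q\ \sum_{l\text{ odd}}\ \prod_{i\in I_j}\frac{\omega_l}{\omega_l+y_i}.$$
Since $y_i\in[1/4,1]$, each factor lies in $[0,u^2/l^2]$, and for $l=1$ it is at least $u^2/20$. Therefore
$$\epsilon e^{-Kk}u^{2k}\le D\le\epsilon u^{2k}.$$

Let $\Lambda=\rho/\log n\ge1/c_0$ and choose $k=\lceil2\log n/\log\Lambda\rceil$. For small $c_0$, we have $k\le K\kappa$, $k\le\log n\le\rho/6$ and $Kk/\rho\le\Lambda^{-1/2}$. Lemma 5 then gives, under $G_0$,
$$n\,\mathbb ED(X^t)^2\le n\Lambda^{-k}+Kn^2e^{-c\rho}\le1.$$
Apply Lemma 6 with $\epsilon=1$ for $\mathsf R_\infty$, and with $\epsilon=\rho^{-1/2}$ for $\mathsf R$. ∎

**Proof of Theorem 5.** (a) Take $G=2\bar x$. By Lemma 5, the $t$-step laws from $x^+$ and $x^-$ are at total variation distance at least $1-Kte^{-c\rho}$. So $\tilde\tau(\delta)=t$ implies $1-\delta\le Kte^{-c\rho}$, and
$$\tilde\tau(\delta)\Big(\frac{2-\delta}{1-\delta}\Big)^2\ge\frac t{1-\delta}\ge\frac{e^{c\rho}}K.$$

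(b) Let $u=u^+_{[\rho]}=(\bar x-m_+)/2$. One uniform head and one ReLU unit realize $2\bar x+D$ with $D=\epsilon\max\{-u-1/8,0\}$. By Lemma 5, $\mathbb ED(X^t)^2\le KTe^{-c\rho}$ under $G_0=2\bar x$. Also $D\ge\epsilon/8$ whenever $u\le-1/4$. Apply Lemma 6 with $\epsilon=1$ and with $\epsilon=\rho^{-1/2}$. ∎
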